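# The Empirical Content of Copula Invariance in Distributional Difference-in-Differences with Multiple Time Periods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributional parallel trends and copula invariance identify a counterfactual distribution when a panel records every period to which the assumptions refer. With repeated cross sections, existing results add rank invariance over time. In this paper, I characterize what the two assumptions imply on their own in staggered designs with bounded outcomes. The integral of every translation-invariant submodular function of the cohorts' quantiles must weakly decrease over time. When the number of periods between surveys is unspecified and the model is closed under Wasserstein limits, these inequalities are its only implications, for cross sections and panels alike. This yields the sharp identified set and a consistent specification test. With two groups, the bounds on quantile effects and inequality indices have closed forms. If instead every period is observed as a cross section, the two-group set remains valid. For comparison densities bounded above and below, it lies within Wasserstein distance $O(1/K)$ of the exact identified set at horizon $K$, and this order cannot be improved.

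## 1 Introduction

Many policies are judged by what they do to inequality. Evaluating them requires the whole distribution of outcomes that treated units would have had without treatment, whereas Difference-in-Differences (DiD) recovers only its mean.

A leading solution combines two assumptions. *Distributional parallel trends* gives the change in untreated outcomes the same distribution in every group. *Copula invariance* gives that change the same dependence on the initial outcome in every group. Callaway, Li and Oka (2018) show that, with panel data, the pair identifies the Quantile Treatment Effect on the Treated (QTT). Li and Lin (2024) and Ciaccio (2024) extend the method to staggered adoption, and Ciaccio uses it to study stochastic dominance.

This approach needs data on individual changes. With repeated cross sections, Callaway, Li and Oka (2018, Corollary 1) and Ciaccio (2024, Appendix B) therefore assume that units keep their ranks over time. Ciaccio acknowledges that data often reject this. A related difficulty arises in panels. Nothing ties the period in the assumptions to the interval between surveys, and an annual panel does not record monthly changes.

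In this paper, I determine what the two assumptions imply without rank invariance and without a specified period. Outcomes are bounded throughout. There are three main results.

The first is an exact duality (Theorem 1). Take the quantile functions of any number of cohorts at two dates. Consider the distance from the later ones to the set that the assumptions can generate, in any number of periods, from the earlier ones. This distance equals the largest increase in the integral of a 1-Lipschitz, translation-invariant, submodular function of the quantiles.

The second is a complete description of the model (Theorem 2). With the period unspecified and limits included, outcome processes satisfy the assumptions if and only if none of these integrals increases between surveys. The dependence of outcomes across surveys is unrestricted, so a panel reveals no more than its cross sections. With two groups, the identified set has most and least unequal members, which settle every second-order dominance comparison. With more groups, not-yet-treated cohorts can shrink the set to a point.

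The third concerns two groups observed as cross sections in every period (Theorem 3). If the comparison densities are bounded above and below, the same set approximates the exact identified set with error of order $1/K$ at horizon $K$. This order is optimal in the worst case.

The closest partial identification result is Fan and Yu (2012). They drop the copula assumption but use the distribution of individual changes, which cross sections do not reveal. Other work avoids panel data by changing the assumptions: Athey and Imbens (2006) use a monotone production function, Schindl, Fry, Gunsilius and Wasserman (2026) restrict L-moments, and Hounyo (2026) uses mixtures of past gaps.

The paper also draws on the theory of stochastic orders. The test functions are the L-convex functions of Murota (2003). Necessity of the inequalities follows from the rearrangement inequality of Lorentz (1953) and Tchen (1980). Similar contraction properties are known for transport-collapse schemes and rank-based diffusions (Brenier, 1984; Jourdain and Reygner, 2013). The contribution here is sufficiency. Its proof adapts the duality between orders and elementary transfers (Müller, 2013) and a cancellation argument from Lieb and Yngvason (1999); see also Fritz (2017). To my knowledge, Theorems 1–3 are new.

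Section 2 gives the identification results and Section 3 treats inference. Section 4 discusses their scope and Section 5 concludes. Proofs are in Appendices A and B.

## 2 Identification

### 2.1 Setup

There are cohorts $j=1,\dots,M$ and survey dates $t=0,\dots,T$. Let $Y_{j,t}$ be the untreated potential outcome of a random member of cohort $j$, and let $Q_{j,t}$ be its quantile function. I omit covariates. If the assumptions hold conditionally, the results apply within covariate cells.

**Assumption 1** (*Staggered Adoption*). Outcomes are bounded. Cohort $j$ is treated from date $r_j\ge1$ onward, and cohort 1 is never treated. Before $r_j$, the observed outcome is $Y_{j,t}$.

Let $S_t=\{j:t<r_j\}$ be the cohorts still untreated at $t$. For $t\ge r_j$, let $Q^{\rm obs}_{j,t}$ be the observed quantile function. The cohort-time QTT is $Q^{\rm obs}_{j,t}(\tau)-Q_{j,t}(\tau)$.

An *array* is a vector $Q=(Q_1,\dots,Q_M)$ of bounded quantile functions. I write $Q_t$ for the array at date $t$ when the meaning is clear. Let $|z|$ be the $\ell^1$ norm on $\mathbb R^M$, and set
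$$\|Q-Q'\|=\int_0^1|Q(u)-Q'(u)|\,du .$$
This is the sum over cohorts of the Wasserstein-1 distances.

### 2.2 Identifying assumptions

The assumptions refer to *periods* $s=1,\dots,N$, which may be shorter than the interval between surveys.

**Assumption 2** (*Distributional Parallel Trends and Copula Invariance*). In each period $s$ there are uniform ranks $U_{j,s}$ with $Y_{j,s-1}=Q_{j,s-1}(U_{j,s})$, such that the law of $(U_{j,s},\,Y_{j,s}-Y_{j,s-1})$ does not depend on $j$.

For continuously distributed levels and changes, Sklar's theorem makes this equivalent to the unconditional versions of Assumptions 4 and 5 in Ciaccio (2024).

A *transition* $\kappa$ is the law of a pair $(U,\Delta)$, with $U$ uniform and $\Delta$ bounded. It maps an array $Q$ to the array $\mathcal T_\kappa Q$ whose $j$th entry is the quantile function of $Q_j(U)+\Delta$. Under Assumption 2, one transition takes each period's array to the next. Let $\mathcal R(Q)$ be the set of arrays obtained from $Q$ by finitely many transitions.

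If a panel records every period, the never-treated cohort reveals each transition, and composing them identifies the counterfactual. Otherwise the transitions are unknown.

**Definition.** The *period-free model* $\mathcal M$ consists of the collections $(\Pi_1,\dots,\Pi_M)$ of compactly supported laws on $\mathbb R^{T+1}$ that are Wasserstein-1 limits of laws of
$$(Y_{j,s_0},\dots,Y_{j,s_T}),\qquad j=1,\dots,M.$$
Here the processes are bounded and satisfy Assumption 2, and $N$ and the survey periods $0=s_0<\dots<s_T=N$ are arbitrary.

Sharpness refers to $\mathcal M$, except in Section 2.4.

### 2.3 Non-parametric identification of the counterfactual distribution

Let $\mathbf 1=(1,\dots,1)$, and let $\vee$ and $\wedge$ be the coordinatewise maximum and minimum. Define $\mathcal L$ as the set of functions $\varphi:\mathbb R^M\to\mathbb R$ such that, for all $z,z'$ and all real $c$,
$$\varphi(z+c\mathbf 1)=\varphi(z),\qquad \varphi(z\vee z')+\varphi(z\wedge z')\le\varphi(z)+\varphi(z'),\qquad |\varphi(z)-\varphi(z')|\le|z-z'| .$$
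Examples are $|z_j-z_k-c|$ and $\max_jz_j-z_1$. Put
$$D(Q,Q')=\sup_{\varphi\in\mathcal L}\int_0^1\big[\varphi(Q'(u))-\varphi(Q(u))\big]\,du\ \ge 0 .$$

**Theorem 1.** *For every $M$ and all arrays $Q,Q'$,*
$$\inf_{\tilde Q\in\mathcal R(Q)}\|\tilde Q-Q'\|=D(Q,Q').$$

A transition adds the same shock to units of the same rank in every cohort, which preserves the differences between them. Units are then re-ranked within cohorts, which can only lower a submodular integral. The theorem says that this is the only obstruction. It also makes $D$ a measure of misspecification in the units of the outcome.

**Theorem 2.** *Compactly supported laws $(\Pi_1,\dots,\Pi_M)$ belong to $\mathcal M$ if and only if their marginal arrays satisfy*
$$D(Q_{t-1},Q_t)=0,\qquad t=1,\dots,T. \tag{1}$$
*The approximating processes can be chosen so that all changes, and all levels after period 0, are continuously distributed.*

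Write $Q^S$ for the restriction of an array to the cohorts in $S$.

**Corollary 1.** *Under Assumption 1, with either panel data or repeated cross sections:*

*(a) The data are compatible with $\mathcal M$ if and only if $D(Q^{S_t}_{t-1},Q^{S_t}_t)=0$ for every $t$.*

*(b) The sharp identified set for $(Q_{j,t})_{t\ge r_j}$ consists of all completions of the observed arrays that satisfy (1).*

#### 2.3.1 The cohort-time quantile treatment effect

For bounded functions on $(0,1)$, write $g\prec h$ if $\int f(g)\le\int f(h)$ for all convex $f$. Let $h^\uparrow$ and $h^\downarrow$ be the nondecreasing and nonincreasing rearrangements of $h$. By Hardy, Littlewood and Pólya, $g\prec h$ if and only if $\int_0^ug^\uparrow\ge\int_0^uh^\uparrow$ for all $u$, with equality at $u=1$.

Suppose $M=2$, and fix $t\ge r_2$. Let $x=Q_{1,t}$ be the comparison group's current quantile function. Let $h=Q_{2,r_2-1}-Q_{1,r_2-1}$ be the last pre-treatment quantile gap. Define
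$$\mathcal I(x,h)=\{G:\ G\text{ is a quantile function and }G-x\prec h\}.$$

**Proposition 1.** *Suppose Assumption 1 holds, $M=2$, and the data are compatible with $\mathcal M$. The sharp identified set for $Q_{2,t}$ is $\mathcal I(x,h)$. For $\tau\in(0,1)$, the largest value of $G(\tau+)$ and the smallest value of $G(\tau-)$ over this set are*
$$\overline q(\tau)=\inf_{0<s\le1-\tau}\frac1s\Big[\int_\tau^{\tau+s}x+\int_0^sh^\downarrow\Big],\qquad \underline q(\tau)=\sup_{0<s\le\tau}\frac1s\Big[\int_{\tau-s}^{\tau}x+\int_0^sh^\uparrow\Big].$$

The QTT therefore lies between $Q^{\rm obs}_{2,t}(\tau)-\overline q(\tau)$ and $Q^{\rm obs}_{2,t}(\tau)-\underline q(\tau)$. These expressions are averaged forms of the bounds of Makarov (1981), of a type also used in risk aggregation (Embrechts, Liu and Wang, 2018).

#### 2.3.2 Stochastic dominance rankings

Let $G^{\max}=x+h^\uparrow$. Let $G^{\min}$ be the derivative of the greatest convex minorant of $u\mapsto\int_0^u(x+h^\downarrow)$, which is the familiar ironing construction.

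**Proposition 2.** *Both functions belong to $\mathcal I(x,h)$, and $G^{\min}\prec G\prec G^{\max}$ for every $G\in\mathcal I(x,h)$.*

Every inequality index that respects the convex order, such as the variance or the Gini mean difference, thus attains its sharp bounds at these two distributions. The observed treated distribution weakly dominates every admissible counterfactual:

- at first order, if and only if $Q^{\rm obs}_{2,t}(\tau+)\ge\overline q(\tau)$ for all $\tau$;
- at second order, if and only if $\int_0^uQ^{\rm obs}_{2,t}\ge\int_0^uG^{\min}$ for all $u$.

**Example 1.** Suppose $h$ is nondecreasing, so the treated cohort starts out more dispersed. Rank invariance gives the counterfactual $x+h$, which is $G^{\max}$. Of all admissible counterfactuals, it selects the one most favorable to the conclusion that the policy reduced inequality.

#### 2.3.3 Not-yet-treated cohorts

Take weights $\lambda_k\ge0$ on $S_t$ that sum to one. For $s\le t$, put $\bar Q_s=\sum_k\lambda_kQ_{k,s}$ and $V_s=\sum_k\lambda_k\|Q_{k,s}-\bar Q_s\|_2^2$, where $\|\cdot\|_2$ is the $L^2(0,1)$ norm.

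**Proposition 3.** *(a) Under (1), for $s<r_j\le t$ and any constant $c$,*
$$\|Q_{j,t}-\bar Q_t-c\|_2^2\le\|Q_{j,s}-\bar Q_s-c\|_2^2+V_s-V_t .$$

*(b) For every $M\ge2$, there are arrays with $D(Q,Q')>0$ although $D(Q^S,Q'^S)=0$ for every proper subset $S$ of cohorts.*

Part (a) bounds the error of a distributional synthetic control (Gunsilius, 2023) by observable quantities. If the pre-treatment fit is exact and the donors' dispersion has not fallen, the counterfactual is point identified. Part (b) shows that checking cohorts in pairs, or in any proper subsets, does not exhaust the model's restrictions.

### 2.4 Repeated cross sections in every period

Now let $M=2$, let dates and periods coincide, and let treatment start at date 1. Write $x_k=Q_{1,k}$ and $h=Q_{2,0}-Q_{1,0}$, and let $\omega$ be the essential supremum of $h$ minus its essential infimum.

Let $\mathcal I_K$ be the set of values of $Q_{2,K}$ generated by processes that satisfy Assumption 2 and reproduce all observed cross sections *exactly*. No unobserved periods or limits are allowed.

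**Theorem 3.** *(a) $\mathcal I_K\subseteq\mathcal I(x_K,h)$.*

*(b) Suppose $c(v-u)\le x_k(v)-x_k(u)\le C(v-u)$ for all $u<v$ and $k=1,\dots,K$, with $c>0$. Then every member of $\mathcal I(x_K,h)$ has $L^1$ distance at most*
$$\frac{252\,\omega(C+\omega)}{cK}$$
*from $\mathcal I_K$.*

*(c) For every $K$, there is a design with $c=C=1$ and $\omega=10$ in which some member of $\mathcal I(x_K,h)$ has distance at least $1/(600K)$ from $\mathcal I_K$.*

## 3 Estimation and Inference

Suppose observed outcomes lie in a known interval of length $B$. Each of the $J$ untreated cohort-date cells contains an i.i.d. sample of size $n_{j,t}$, and samples may be dependent across cells. Let $\hat Q_{j,t}$ be the empirical quantile functions. Set
$$e_{j,t}=B\sqrt{\frac{\log(2J/\alpha)}{2n_{j,t}}}$$
for these cells, and $e_{j,t}=0$ for counterfactual cells.

**Proposition 4.** *(a) Reject $\mathcal M$ when $D(\hat Q^{S_t}_{t-1},\hat Q^{S_t}_t)>\sum_{j\in S_t}(e_{j,t-1}+e_{j,t})$ for some $t$. This test has level $\alpha$ in finite samples. As all $n_{j,t}\to\infty$, it is consistent against every distribution incompatible with $\mathcal M$.*

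*(b) With probability at least $1-\alpha$, the identified set is contained in the set of completions of the empirical arrays with $D(\hat Q_{t-1},\hat Q_t)\le\sum_j(e_{j,t-1}+e_{j,t})$ for all $t$.*

*(c) For arrays with values in a grid $\delta\mathbb Z$, $D$ is the value of a finite linear program.*

The program in (c) grows exponentially with the number of cohorts. Rounding outcomes to the grid changes $D$ by at most $2M\delta$.

## 4 Discussion

Copula invariance gives time a direction. The quantile gap between two cohorts can only contract in convex order, so no Wasserstein distance between them can grow. Divergence before treatment refutes the assumptions at every choice of period over which they are imposed. Ciaccio's long-difference formula is also covered, since it treats the interval from $r_j-1$ to $t$ as one period. Its counterfactual therefore lies in $\mathcal I(x,h)$.

The sharpness in Theorem 2 has two qualifications. Observed distributions are matched up to an arbitrarily small Wasserstein error. The constructions also use many unobserved periods, during which outcomes may move far from their observed range. Restrictions on those movements could narrow the set, as would knowing that a panel records every period.

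Theorem 3 removes both qualifications for two groups observed in cross sections, at the cost of an $O(1/K)$ approximation. With three or more cohorts observed in every period, (1) remains necessary, but I do not claim that it is sufficient.

## 5 Conclusion

For bounded outcomes and an unspecified period, the closure of the copula invariance model is described exactly by one family of inequalities on the cohorts' quantile functions. These inequalities give its testable implications and its identified set. Researchers with repeated cross sections can use them to bound quantile and inequality effects without assuming that units keep their ranks.

## Appendix A – Proofs

For a bounded random vector $Z$, let $Z^*$ be the array of quantile functions of its coordinates. I use two classical facts. The first is optimality of the quantile coupling, and the second is due to Lorentz (1953) and Tchen (1980).

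**Lemma 1.** *(i) $\|Z^*-\tilde Z^*\|\le\mathbb E|Z-\tilde Z|$. (ii) $\int_0^1\varphi(Z^*(u))\,du\le\mathbb E\varphi(Z)$ for every continuous submodular $\varphi$.*

By (i), each transition is a contraction: $\|\mathcal T_\kappa Q-\mathcal T_\kappa\tilde Q\|\le\|Q-\tilde Q\|$.

### Proof of Theorem 1

For $\varphi\in\mathcal L$, Lemma 1(ii) gives
$$\int\varphi(\mathcal T_\kappa Q)\le\mathbb E\varphi(Q(U)+\Delta\mathbf 1)=\int\varphi(Q).$$
Hence $\int\varphi(Q')-\int\varphi(Q)\le\|Q'-\tilde Q\|$ for every $\tilde Q\in\mathcal R(Q)$. This proves that the infimum is at least $D$.

For the converse, give $\Omega=\mathbb R^M/\mathbb R\mathbf 1$ the quotient norm, and write $[z]$ for the class of $z$. All measures in this proof are finite and finitely supported. For nonnegative measures on $\Omega$ of equal mass, let $W$ be the optimal transport cost.

Write $\mu\to\nu$ if some nonnegative measure $\zeta$ on $\mathbb R^M$ projects to $\mu$ and its comonotone rearrangement projects to $\nu$. The comonotone rearrangement has the same marginals as $\zeta$ and totally ordered support. Define
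$$d(\mu,\nu)=\inf\{W(\tilde\nu,\nu):\ \mu\to\dots\to\tilde\nu\},$$
allowing zero arrows. Then $d\le W$, and $d$ is positively homogeneous.

*Step 1: triangle inequality.* Suppose $\mu\to\nu$ through $\zeta$, and let $\tilde\mu$ have the same mass. Split the atoms of $\zeta$ according to an optimal plan from $\mu$ to $\tilde\mu$. Move each piece by a shortest representative of its displacement in $\Omega$. The result projects to $\tilde\mu$, and the move costs $W(\mu,\tilde\mu)$.

By Lemma 1(i), $\tilde\mu\to\tilde\nu$ for some $\tilde\nu$ with $W(\tilde\nu,\nu)\le W(\mu,\tilde\mu)$. Applying this along a sequence of arrows shows that $d$ satisfies the triangle inequality.

*Step 2: adding common mass.* If $\mu\to\nu$, then $\mu+\gamma\to\nu+\gamma$ for every $\gamma\ge0$. Indeed, lift the atoms of $\gamma$ one at a time, each far enough along $\mathbf 1$ to exceed all earlier points in every coordinate. Rearrangement leaves these atoms in place. Therefore
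$$d(\mu+\gamma,\nu+\gamma)\le d(\mu,\nu).$$

*Step 3: removing common mass.* Convert $n$ copies of $\mu$ into $\nu$ one at a time, reusing $\gamma$. Steps 1 and 2 give
$$d(n\mu+\gamma,n\nu+\gamma)\le n\,d(\mu+\gamma,\nu+\gamma).$$
Divide by $n$. For probability measures $\mu,\nu$, the measure $\mu+\gamma/n$ is within $W$-distance $O(1/n)$ of $(1+\gamma(\Omega)/n)\mu$, and likewise for $\nu$. Letting $n\to\infty$ gives the reverse of the inequality in Step 2. By homogeneity, for any common mass,
$$d(\mu+\gamma,\nu+\gamma)=d(\mu,\nu).$$

*Step 4: duality.* It follows that $p(\nu-\mu)=d(\mu,\nu)$ is well defined on the vector space of signed measures of total mass zero. It is positively homogeneous. It is subadditive because
$$d(\mu+\mu',\nu+\nu')\le d(\mu+\mu',\nu+\mu')+d(\nu+\mu',\nu+\nu').$$
Fix $\mu,\nu$. By Hahn–Banach, some linear functional $\ell\le p$ satisfies $\ell(\nu-\mu)=d(\mu,\nu)$. Set $\varphi(z)=\ell(\delta_{[z]}-\delta_{[0]})$.

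This function is translation invariant. It is 1-Lipschitz because $d\le W$. It is submodular because
$$\delta_{[z]}+\delta_{[z']}\to\delta_{[z\vee z']}+\delta_{[z\wedge z']},$$
so $p$ vanishes on the corresponding difference. Thus $\varphi\in\mathcal L$ and $d(\mu,\nu)=\int\varphi\,d(\nu-\mu)$.

*Step 5: return to arrays.* Choose finitely valued arrays $P,P'$ within $\varepsilon$ of $Q,Q'$. Let $\mu,\nu$ be the laws of $[P(U)]$ and $[P'(U)]$. Step 4 gives $d(\mu,\nu)\le D(Q,Q')+2\varepsilon$. Take arrows from $\mu$ to some $\tilde\nu$ with $W(\tilde\nu,\nu)\le d(\mu,\nu)+\varepsilon$.

Each arrow can be implemented by a transition. Suppose the current array is $A$ and $[Z]$ has the law of $[A(U)]$. Couple $Z$ with $U$ so that $[Z]=[A(U)]$, and set $\Delta=Z_1-A_1(U)$. The resulting transition maps $A$ to $Z^*$.

After these transitions, use one more. As in Step 1, choose $Z$ with $[Z]\sim\tilde\nu$ and $\mathbb E|Z-P'(U')|=W(\tilde\nu,\nu)$, where $U'$ is uniform. The resulting array $Z^*$ is within $W(\tilde\nu,\nu)$ of $P'$.

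By contraction, the same transitions applied to $Q$ end within $D(Q,Q')+5\varepsilon$ of $Q'$. ∎

### Proof of Theorem 2

The following lemma moves units to prescribed ranks while almost preserving the array.

**Lemma 2.** *Let $P$ be an array. For each $j$, let $Y_j$ have quantile function $P_j$, and let $R_j$ be uniform, with arbitrary dependence on $Y_j$. For every $\varepsilon>0$, there are bounded processes that start at $Y_j$, satisfy Assumption 2, and end at $Y_j'$ with*
$$\sum_j\mathbb E|Y'_j-P_j(R_j)|\le\varepsilon .$$
*All their changes and subsequent levels are continuously distributed.*

*Proof.* Choose $m>0$ with $|P_j|\le m$ for all $j$. Divide $(0,1)$ into $n$ equal bins, labelled $0,\dots,n-1$ modulo $n$. Let $b(u)$ be the bin of $u$.

*Itineraries.* Let $A_j$ be a uniform rank of $Y_j$. Let $N_j$ be a uniformly chosen bin, independent of everything else. Define an itinerary $B_0,\dots,B_{2n}$ as follows. In the first $n$ periods, it starts at $b(A_j)$, advances one bin per period until it reaches $N_j$, and then waits. In the next $n$ periods, it travels in the same way from $N_j$ to $b(R_j)$.

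In each half, the starting bin and the distance to be travelled are independent and uniform. Hence $B_k$ is uniform and independent of the next move $\iota_k^\circ\in\{0,1\}$. The probability $p_k=\mathbb P(\iota_k^\circ=1)$ does not depend on $j$, and $\sum_{k=0}^{2n-1}p_k=n-1$.

*Transitions.* For large $\Lambda$, put $x(u)=\Lambda nu+3m\,b(u)$. Set $x_0=0$ and $x_k=x$ for $k\ge1$. In transition $k=0,\dots,2n-1$, draw $\iota\sim\text{Bernoulli}(p_k)$ independently of $U$. Draw $V$ uniformly from bin $b(U)+\iota$, and set $\Delta=x(V)-x_k(U)$.

Write the array in period $k$ as $x_k\mathbf 1+h_k$, so that $h_0=P$. Cohort $j$'s next outcome is $x(V)+h_{k,j}(U)$. By induction, $|h_{k,j}|\le m$. The bins are separated by $3m$ on the outcome scale, so a unit's next rank lies in the bin of $V$.

Within a bin, the outcome is a constant plus $\Lambda\xi+H$, where $\xi$ is uniform and independent of $H$, and $|H|\le m$. The distribution function of $\Lambda\xi+H$ equals $(y-\mathbb EH)/\Lambda$ on $[m,\Lambda-m]$. Thus $h_{k+1,j}=\mathbb EH$ outside a fraction $4m/\Lambda$ of the bin. Here $\mathbb EH$ averages $h_{k,j}$ over this bin and the preceding one, with weights $1-p_k$ and $p_k$.

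As $\Lambda\to\infty$, therefore, $h_{2n}$ converges in $L^1$ to
$$u\mapsto\mathbb E\,\bar P(u-S/n).$$
The function $\bar P$ is the bin average of $P$, and its argument is taken modulo 1. The variable $S$ is a sum of *independent* Bernoulli$(p_k)$ variables, with mean $n-1$ and variance at most $n/2$. By continuity of translation in $L^1$, this limit tends to $P$ as $n\to\infty$.

*Following the itineraries.* Fix $n$ and $j$. I show that these transitions can be implemented so that the unit follows its itinerary with probability $1-o(1)$ as $\Lambda\to\infty$.

The first move $\iota_0^\circ$ is independent of $A_j$, so it can be used as it stands. Suppose the itinerary has been followed through period $k\ge1$ with probability $1-o(1)$. The current outcome is $x(V)$ plus a term bounded by $m$, and the position of $V$ within its bin is drawn independently of the past and of the itinerary.

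Deleting the bounded term changes the joint law of the outcome and $\iota_k^\circ$ by at most $m/\Lambda$ in total variation. Replacing the actual bin by $B_k$ changes it by $o(1)$. After both changes the two variables are independent.

The current rank $U$ is a function of the outcome, so $\mathbb E|\mathbb P(\iota_k^\circ=1\mid U)-p_k|=o(1)$. Altering $\iota_k^\circ$ with probability $o(1)$ thus gives a move that is exactly Bernoulli$(p_k)$ and independent of $U$. This completes the induction.

*Last period.* Use $\Delta=-x(U)+\eta\xi$, with a fresh uniform $\xi$. Then $Y_j'=h_{2n,j}(U)+\eta\xi$, and $b(U)=b(R_j)$ with probability $1-o(1)$. Since $P_j$ is monotone,
$$\mathbb E|Y_j'-P_j(R_j)|\le\eta+\|h_{2n,j}-P_j\|_1+2m/n+o(1).$$
Take $n$ large, then $\Lambda$ large and $\eta$ small. Every change contains independent continuous noise, which gives the continuity claim. ∎

Necessity in Theorem 2 follows from Theorem 1 and continuity of $D$.

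For sufficiency, realize $\Pi_j$ as $(Q_{j,t}(R_{j,t}))_{t=0}^T$ with uniform ranks $R_{j,t}$. Start the processes at the date-0 values. Suppose they have been built up to survey $t-1$, with total $L^1$ error at most $\varepsilon$ at that survey.

By (1), Theorem 1 and contraction, finitely many transitions lead to an array $P$ with $\|P-Q_t\|\le2\varepsilon$. Adding sufficiently small independent uniform noise to each $\Delta$ makes levels and changes continuous within this bound. Implement each transition by drawing $\Delta$ from its conditional law given the unit's rank.

Now apply Lemma 2 with $R_j=R_{j,t}$, and place survey $t$ at the end. The error at that survey is at most $3\varepsilon$. All errors are thus at most $3^T\varepsilon$, and $\varepsilon$ is arbitrary. ∎

### Proof of Corollary 1

Any completion satisfying (1) can be coupled with the observed untreated outcomes, so Theorem 2 gives (b). Necessity in (a) follows by using functions $\varphi$ that depend only on the cohorts in $S_t$.

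For sufficiency, suppose the array has been completed at $t-1$. Theorem 1 provides sequences of transitions under which the entries in $S_t$ converge to the observed ones. Apply these transitions to all cohorts.

Each cohort's quantile gap to cohort 1 stays within its initial range. Its quantile functions therefore form a uniformly integrable family. By Helly's theorem, a subsequence converges in $L^1$. The limit is bounded and satisfies (1). Proceed by induction on $t$. ∎

### Proof of Proposition 1

For $M=2$, translation invariance gives $\varphi(z)=f(z_2-z_1)$. Submodularity says that
$$f(a+c)+f(b-c)\le f(a)+f(b)\qquad\text{for }0\le c\le b-a,$$
which is convexity. Hence (1) says that successive quantile gaps decrease in the order $\prec$.

Given $G\in\mathcal I(x,h)$, use the gap $h^\uparrow$ at post-treatment dates before $t$, and $(G-x)^\uparrow$ after $t$. This is an admissible completion, which proves the first claim.

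For $G\in\mathcal I(x,h)$ and $0<s\le1-\tau$,
$$sG(\tau+)\le\int_\tau^{\tau+s}G\le\int_\tau^{\tau+s}x+\int_0^sh^\downarrow .$$
Thus $G(\tau+)\le\overline q(\tau)$.

To attain the bound, let $k(s)=\overline q(\tau)-x(\tau+s)$ on $(0,1-\tau)$. This function is nonincreasing, and $\int_0^sk\le\int_0^sh^\downarrow$. Choose a constant $a$ such that $\tilde k=\max(k,a)$ has the same integral as $h^\downarrow$ on this interval.

The inequalities between partial integrals persist. On the final segment, where $\tilde k=a$, the left side is affine, the right side is concave, and the inequality holds at both ends. So $\tilde k\prec h^\downarrow$ on $(0,1-\tau)$.

Put $g=h^\uparrow$ on $(0,\tau)$ and $g(\tau+s)=\tilde k(s)$. Then $g\prec h$, and $x+g\ge\overline q(\tau)$ on $(\tau,1)$. Let $G=(x+g)^\uparrow$. Lemma 1(ii), applied to $(x(U),x(U)+g(U))$, gives $G-x\prec g$. Hence $G\in\mathcal I(x,h)$ and $G(\tau+)\ge\overline q(\tau)$. The lower bound follows by changing the sign of outcomes. ∎

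### Proof of Proposition 2

For $G\in\mathcal I(x,h)$,
$$\int_0^u(x+h^\uparrow)\le\int_0^uG\le\int_0^u(x+h^\downarrow),$$
with equality at $u=1$. The middle expression is convex in $u$, so it lies below the greatest convex minorant of the right side. This proves the ordering. Clearly $G^{\max}\in\mathcal I(x,h)$.

Let $g=G^{\min}-x$. Where the minorant touches the original function, $g=h^\downarrow$ almost everywhere. On each complementary interval, $G^{\min}$ is constant, so $g$ is nonincreasing. Its partial integrals there are at most those of $h^\downarrow$, and the totals agree. Thus $g\prec h^\downarrow$ on each interval. Summing gives $g\prec h$. ∎

### Proof of Proposition 3

(a) The two-group inequalities give $\|Q_{j,t}-Q_{k,t}-c\|_2^2\le\|Q_{j,s}-Q_{k,s}-c\|_2^2$. Average over $k$, and use at both dates the identity
$$\sum_k\lambda_k\|Q_{j,s}-Q_{k,s}-c\|_2^2=\|Q_{j,s}-\bar Q_s-c\|_2^2+V_s .$$

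(b) List the vectors in $\{0,1\}^M$ with even sum as $z^1,\dots,z^n$, where $n=2^{M-1}$. On the $i$th of $n$ equal bins, set $Q(u)=z^i+(2i+u)\mathbf 1$. Define $Q'$ in the same way from the vectors with odd sum.

After any coordinate is deleted, both lists are uniform on $\{0,1\}^{M-1}$. So all inequalities for proper subsets hold with equality. However, the integral of $\max_jz_j-z_1$ increases by $2^{1-M}$, because only the even list contains the zero vector. ∎

### Proof of Proposition 4

The Dvoretzky–Kiefer–Wolfowitz inequality, with the constant of Massart (1990), states that $\mathbb P(\sup|\hat F-F|>a)\le2e^{-2na^2}$. Since $\|\hat Q_{j,t}-Q_{j,t}\|_1=\int|\hat F_{j,t}-F_{j,t}|$, all cell errors are at most $e_{j,t}$ with probability at least $1-\alpha$.

The function $D$ is 1-Lipschitz in each argument. This gives (b) and the level in (a). Under an incompatible distribution, Corollary 1 makes some population statistic positive, while the critical values vanish. This gives consistency.

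For (c), choose $L$ so that both arrays take values in the lattice $E=\{z\in\delta\mathbb Z^M:\max z-\min z\le L\}$. Impose the three conditions defining $\mathcal L$ on $E$, using shifts by $\delta\mathbf 1$. Modulo these shifts, there are finitely many variables and nonredundant constraints.

It remains to extend each feasible $\varphi$ to a member of $\mathcal L$. On $\delta\mathbb Z^M$, put
$$\tilde\varphi(z)=\min_{w\in E}\{\varphi(w)+|z-w|\}.$$
This extends $\varphi$ and is shift invariant and 1-Lipschitz. It is submodular because $|z-w|$ is jointly submodular. Then $z\mapsto\mathbb E\tilde\varphi(\delta\lfloor z/\delta+U\mathbf 1\rfloor)$, with $U$ uniform, is the required extension. ∎

## Appendix B – Proof of Theorem 3

A transition that maps $x_{k-1}$ to $x_k$ has the form $\Delta=x_k(V)-x_{k-1}(U)$, for some coupling $(U,V)$ of uniform variables. It maps the gap $f$ to
$$\mathcal Sf=\big(\text{quantile function of }x_k(V)+f(U)\big)-x_k .$$
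By Lemma 1, $\mathcal S$ is an $L^1$ contraction on bounded functions, and $\mathcal Sf\prec f$. This proves (a).

If $g$ has the same distribution as $f$ and $x_k+g$ is nondecreasing, a coupling with $f(U)=g(V)$ gives $\mathcal Sf=g$. I call this a *rearrangement step*.

**Lemma 3.** *Assume the slope bounds in (b). Let $f$ be nondecreasing, with oscillation at most $\beta$ on each of finitely many disjoint intervals $I$. Let $\bar f$ replace $f$ by its mean on each interval. Then $n$ periods suffice to bring $f$ within $L^1$ distance*
$$\sum_I\frac{4\beta(C|I|+\beta)}{cn}$$
*of $\bar f$.*

*Proof.* Set $V=U$ outside the intervals. Given $U\in I$, draw $V$ independently and uniformly from $I$. The gaps on $I$ keep their mean and stay within their initial range. Since $f$ is nondecreasing, rearrangement acts separately on each interval in every period.

Fix an interval of length $w$ and rescale its ranks to $(0,1)$. The comparison outcome $X$ has quantile function $\tilde x$, with slopes in $[cw,Cw]$. Let $H$ be the centered gap, which is independent of $X$, and let $Z=X+H$. The new centered gap is $g=Z^*-\tilde x$. Expanding squares gives
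$$\int g^2=\mathbb EH^2-2\int\tilde xg .$$

By Jensen's inequality, $Z$ is larger than $X$ in convex order, so $\int_s^1g\ge0$. With primes denoting independent copies, integration by parts gives
$$\int\tilde xg\ge cw\int_0^1sg(s)\,ds=\frac{cw}{4}\big(\mathbb E|Z-Z'|-\mathbb E|X-X'|\big).$$
Since $H-H'$ is symmetric and independent of $X-X'$, the last bracket equals $\mathbb E(|H-H'|-|X-X'|)_+$.

For $0\le y\le\beta$, we have $\mathbb P(|X-X'|\le y)\ge y/(Cw+\beta)$. The bracket is therefore at least
$$\frac{\mathbb E(H-H')^2}{2(Cw+\beta)}=\frac{\mathbb EH^2}{Cw+\beta}.$$
Each period thus multiplies the variance by at most $1-\theta$, where $\theta=cw/[2(Cw+\beta)]$. After $n$ periods, the $L^1$ error on the interval is at most $w\beta e^{-n\theta/2}\le2w\beta/(n\theta)$. ∎

### Proof of part (b)

Assume $\omega>0$, since otherwise there is nothing to prove. Let the target be $x_K+g$, with $g\prec h$. Put $A(u)=\int_0^uh^\uparrow$ and $\Gamma(u)=\int_0^ug^\uparrow$. These functions are convex, $A\le\Gamma$, and they agree at both endpoints.

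At level $l\ge0$, consider the slopes $a_i=\operatorname{ess\,inf}h+i\omega2^{-l}$, for $i=0,\dots,2^l$. Let $A_l$ be the maximum of $A$ and the supporting lines of $\Gamma$ with these slopes. Then $A_0=A$ and $A_l\le\Gamma$. Choose contact points $0=u_0\le\dots\le u_{2^l}=1$, and write $f_l=A_l'$.

The new lines at level $l\ge1$ have odd indices $i$. The lines $i-1$ and $i+1$ already support $A_{l-1}$, at $u_{i-1}$ and $u_{i+1}$. Line $i$ can therefore exceed $A_{l-1}$ only on an interval between these points. On that interval, $f_{l-1}$ lies in $[a_{i-1},a_{i+1}]$.

So $f_l$ is obtained from $f_{l-1}$ by averaging on at most $2^{l-1}$ disjoint intervals, each with oscillation at most $\omega2^{1-l}$. By Lemma 3, $n_l$ periods implement this level with error at most
$$\frac{8\,\omega(C+\omega)\,2^{-l}}{c\,n_l}.$$
Moreover, $|f_L-g^\uparrow|\le\omega2^{-L}$ almost everywhere. Between consecutive level-$L$ contact points, both functions lie between consecutive slopes.

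For $K\ge6$, let $L$ be the largest integer with $6\cdot2^L\le K$, and put $n_l=\lceil2^{L-l/2}\rceil$. Use the following schedule:

1. One rearrangement step from $h$ to $h^\uparrow$.
2. Levels $1,\dots,L$, which take at most $4\cdot2^L$ periods.
3. The coupling $V=U$ in any spare periods.
4. The rearrangement step from $g^\uparrow$ to $g$ in period $K$.

Errors add, by contraction. Since $\sum_{l\ge1}2^{-l/2}<2.5$, their total is at most $21\,\omega(C+\omega)2^{-L}/c$. Finally, $2^{-L}<12/K$. For $K<6$, the trivial bound $\omega$ suffices. ∎

### Proof of part (c)

Let $x_k(u)=u$ for all $k$, and let $m=1/(60K)$. Let $h$ take the values $-5,-1,1,5$ on consecutive intervals of lengths $\frac12-m,\ m,\ m,\ \frac12-m$. Obtain $g$ by replacing the two middle values by zero. Then $x_K+g\in\mathcal I(x_K,h)$.

Consider one period. Let $X=V$, let $H$ be the current gap evaluated at $U$, and put $\Phi_a=\mathbb E(H-a)_+$. Define
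$$A_a(y)=\mathbb P(X\le y<X+H-a),\qquad B_a(y)=\mathbb P(X+H-a\le y<X).$$
Before rearrangement, $\Phi_a=\int A_a$. Afterward, it equals $\int(A_a-B_a)_+$. Its decrease is therefore $\delta_a=\int\min(A_a,B_a)$.

Put $\pi=\mathbb P(|H|\le3)$. For $y\in(0,1)$, let
$$p=\mathbb P(H>3,\,X\le y),\qquad p'=\mathbb P(0<H\le3,\,X\le y),$$
$$q=\mathbb P(H<-3,\,X>y),\qquad q'=\mathbb P(-3\le H<0,\,X>y).$$
Since $0\le X\le1$, with all integrals over $(0,1)$,
$$\delta_0\le\int\min(p+p',q+q'),\qquad\delta_2\ge\int\min(p,q+q'),\qquad\delta_{-2}\ge\int\min(p+p',q).$$

If $p\ge\pi$, the first integrand is at most twice the second. If $q\ge\pi$, it is at most twice the third. Otherwise it is at most $2\pi$. In that case the identity
$$y=\mathbb P(H<-3)-q+p+\mathbb P(|H|\le3,\,X\le y)$$
confines $y$ to an interval of length $3\pi$. Hence
$$\delta_0\le2\delta_2+2\delta_{-2}+6\pi^2. \tag{2}$$

Suppose $K$ periods end at $L^1$ distance $\varepsilon\le m/10$ from $g$. For $|a|\ge1$, the gaps $h$ and $g$ have the same $\Phi_a$, so its total decrease is at most $\varepsilon$. In every period, therefore,
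$$\mathbb P(H>3)\ge\Phi_3-\Phi_4\ge\tfrac12-m-\varepsilon .$$
The symmetric bound holds for $\mathbb P(H<-3)$, so $\pi\le2(m+\varepsilon)$.

The total decrease of $\Phi_0$ is at least $m-\varepsilon$. Summing (2) over periods gives
$$m\le5\varepsilon+24K(m+\varepsilon)^2\le0.5m+0.484m,$$
a contradiction. The distance is thus at least $m/10=1/(600K)$. ∎
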